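# A Short Proof of the Fixed Point Formula for Composite Proximity Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Micchelli, Shen and Xu expressed the proximity operator of $\varphi\circ B$, where $\varphi$ is a real-valued convex function on $\mathbb R^m$ and $B$ is a matrix, through the fixed points of an operator $H$ that involves only $B$ and the proximity operator of a multiple of $\varphi$. We give a short proof of this theorem which uses no subdifferential calculus and no separation, duality or fixed point theorem. We maximize a quadratic function over a set of affine minorants, and one inequality shows that the slope of a maximizer is fixed by $H$. The same inequality yields convergence of the averaged iteration over the whole parameter range considered by those authors. We also note that the theorem must be read with an existential quantifier on the fixed point, since the literal equivalence holds exactly when $B$ has full row rank.

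## 1 Introduction

The Rudin-Osher-Fatemi (ROF) model [14] removes noise from an image $x\in\mathbb R^d$ by balancing closeness to $x$ against total variation. Its discrete versions are instances of the problem

$$\min\Big\{\tfrac12\|u-x\|^2+\varphi(Bu):u\in\mathbb R^d\Big\},\tag{1}$$

where $B$ is an $m\times d$ matrix and $\varphi:\mathbb R^m\to\mathbb R$ is convex. The solution is denoted by $\operatorname{prox}_{\varphi\circ B}x$. The main theorem of Micchelli, Shen and Xu [9, Theorem 3.1] says that, for each $\lambda>0$, this solution is $x-\lambda B^tv$, where $v$ is a fixed point of the operator $H$ defined in (4) below.

It is easy to check that a fixed point gives the solution of (1). The difficulty is to show that the solution comes from a fixed point, that is, that a fixed point exists. The earlier proofs known to us import this fact from convex analysis. The original proof and its extension in [2] quote the chain rule $\partial(\varphi\circ B)=B^t\circ\partial\varphi\circ B$. The monotone operator treatment in [1] needs the same rule to pass from a resolvent to the solution of (1). The chain rule is usually derived from a separation theorem, by way of a sum rule or a normal cone formula [5, 10]. It contains the whole difficulty, because it follows back from the theorem in a few lines (Corollary 3.6). Combettes, Dũng and Vũ [6] treat a more general problem in Hilbert space by duality. They use the Fenchel-Rockafellar theorem, subdifferential calculus and Moreau's decomposition. On either route, convergence of the iteration is taken from a further result, such as Opial's theorem [12] or the convergence theorem for forward-backward splitting.

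Our proof uses none of these results. We give each affine function lying below $\varphi/\lambda$ a score, and we choose one with the largest score. If its slope $v$ were not fixed by $H$, mixing in a little of a minorant with slope $Hv$ would raise the score. This argument works for every $\lambda>0$. The only outside facts it needs are the continuity of real-valued convex functions and the compactness of closed bounded sets. The complete proof of the theorem consists of Lemma 2.1, Proposition 3.2, Lemma 3.3 and Proposition 3.4.

The ingredients have precedents, of which [6] is the closest. Our score is a form of the dual objective used in [4, 6], and $H$ is a rescaled forward-backward step for that objective. Lemma 3.3 is a version of the descent inequality for proximal gradient steps [3, 7]. Averaging affine minorants is the aggregation device of bundle methods [8], and attaining a dual optimum through bounded level sets is standard. Our contribution is to prove the inequality directly from the proximity operator of $\varphi/\lambda$ and to let it replace both the existence theorem and the convergence theorem quoted in earlier work. The convergence statements themselves are known [2, 6, 9].

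Section 2 proves two elementary facts about proximity operators. Section 3 proves the fixed point theorem and the convergence of the iteration. Section 4 applies these results to total variation denoising, and Section 5 concludes.

## 2 Proximity Operator and Affine Minorants

This section collects the background. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. As in [9], convex functions are real-valued. Every such function on $\mathbb R^k$ is continuous [13, Corollary 10.1.1]. The *slope* of the affine function $\ell(w)=c+\langle v,w\rangle$ is $v$. We call $\ell$ an *affine minorant* of $\psi$ if $\ell\le\psi$ everywhere.

For a convex function $\psi$ on $\mathbb R^k$ and $z\in\mathbb R^k$, put

$$\operatorname{prox}_\psi z:=\operatorname{argmin}\Big\{\tfrac12\|w-z\|^2+\psi(w):w\in\mathbb R^k\Big\}.$$

The minimizer exists and is unique, because the objective is continuous, strictly convex and coercive. Coercivity holds since convexity gives $\psi(w)\ge\psi(0)+\|w\|\big(\psi(w/\|w\|)-\psi(0)\big)$ for $\|w\|\ge1$, and $\psi$ is bounded on the unit sphere.

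The next two lemmas are due to Moreau [11]. The first says that each evaluation of a proximity operator supplies an affine minorant.

**Lemma 2.1** *If $\psi$ is convex on $\mathbb R^k$ and $z,p\in\mathbb R^k$, then $p=\operatorname{prox}_\psi z$ if and only if*

$$\psi(w)\ge\psi(p)+\langle z-p,w-p\rangle\quad\text{for all }w\in\mathbb R^k.\tag{2}$$

Proof: Let $p=\operatorname{prox}_\psi z$ and $0<t\le1$. Comparing the objective at $p$ and at $p+t(w-p)$, and using convexity, we get

$$0\le t\big(\psi(w)-\psi(p)\big)-t\langle z-p,w-p\rangle+\tfrac{t^2}{2}\|w-p\|^2.$$

Dividing by $t$ and letting $t\to0$ gives (2). Conversely, adding (2) to the inequality $\frac12\|w-z\|^2\ge\frac12\|p-z\|^2-\langle z-p,w-p\rangle$ shows that $p$ is the minimizer. $\square$

The second lemma is needed only for the iteration. A map is *nonexpansive* if it is Lipschitz with constant 1.

**Lemma 2.2** *If $\psi$ is convex on $\mathbb R^k$, then $\operatorname{prox}_\psi$ and $I-\operatorname{prox}_\psi$ are nonexpansive.*

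Proof: Let $p=\operatorname{prox}_\psi z$, $p'=\operatorname{prox}_\psi z'$, $q=z-p$ and $q'=z'-p'$. Adding (2) for $z$ at $w=p'$ to (2) for $z'$ at $w=p$ gives $\langle q-q',p-p'\rangle\ge0$. Hence $\|z-z'\|^2\ge\|p-p'\|^2+\|q-q'\|^2$. $\square$

## 3 Fixed Points Based on Affine Minorants

Throughout this section, $\varphi:\mathbb R^m\to\mathbb R$ is convex, $B$ is an $m\times d$ matrix, $x\in\mathbb R^d$ and $\lambda>0$. We set $f:=\varphi/\lambda$.

### 3.1 Formulation of the Theorem

The operators introduced in [9] act on $v\in\mathbb R^m$ by

$$Av:=Bx+(I-\lambda BB^t)v\tag{3}$$

and

$$Hv:=Av-p_v,\qquad\text{where }p_v:=\operatorname{prox}_f(Av).\tag{4}$$

**Theorem 3.1** *If $\varphi:\mathbb R^m\to\mathbb R$ is convex, $B$ is any $m\times d$ matrix, $x\in\mathbb R^d$ and $\lambda>0$, then $H$ has a fixed point, and*

$$u=\operatorname{prox}_{\varphi\circ B}x\quad\text{if and only if}\quad u=x-\lambda B^tv\ \text{ for some fixed point $v$ of $H$}.$$

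This is Theorem 3.1 together with Proposition 3.2 of [9], with the quantifier on $v$ made explicit. Corollary 3.5 below shows that the quantifier cannot be dropped.

Since (1) has exactly one solution, it suffices to prove that every fixed point gives this solution and that a fixed point exists. Both steps use the affine function

$$h_v(w):=f(p_v)+\langle Hv,\,w-p_v\rangle.$$

By Lemma 2.1 with $z=Av$,

$$h_v\le f,\qquad h_v(p_v)=f(p_v),\qquad h_v\text{ has slope }Hv.\tag{5}$$

**Proposition 3.2** *If $Hv=v$ and $u:=x-\lambda B^tv$, then $p_v=Bu$ and $u=\operatorname{prox}_{\varphi\circ B}x$.*

Proof: We have $p_v=Av-v=Bu$. For every $y\in\mathbb R^d$, (5) therefore gives

$$\varphi(By)\ge\lambda h_v(By)=\varphi(Bu)+\langle\lambda B^tv,y-u\rangle=\varphi(Bu)+\langle x-u,y-u\rangle.$$

Now apply Lemma 2.1 to $\varphi\circ B$. $\square$

### 3.2 Existence of Fixed Points

To an affine function $\ell$ on $\mathbb R^m$ with slope $v$ we assign the score

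$$J(\ell):=\ell(Bx)-\tfrac\lambda2\|B^tv\|^2.$$

The motivation is that $\lambda J(\ell)$ is the minimum value in (1) when $\varphi$ is replaced by $\lambda\ell$. The next lemma estimates the gain from moving $\ell$ toward $h_v$.

**Lemma 3.3** *If $\ell$ is affine with slope $v$, $\ell(p_v)\le f(p_v)$ and $r:=Hv-v$, then for $t\ge0$,*

$$J\big((1-t)\ell+th_v\big)-J(\ell)\ \ge\ t\|r\|^2-\tfrac{\lambda t^2}{2}\|B^tr\|^2.\tag{6}$$

Proof: By (3) and (4), $Bx-p_v=r+\lambda BB^tv$. The affine function $h_v-\ell$ has slope $r$ and is nonnegative at $p_v$. Hence

$$(h_v-\ell)(Bx)\ge\langle r,Bx-p_v\rangle=\|r\|^2+\lambda\langle B^tr,B^tv\rangle.$$

Since $(1-t)\ell+th_v$ has slope $v+tr$, the left side of (6) equals

$$t\,(h_v-\ell)(Bx)-\lambda t\langle B^tr,B^tv\rangle-\tfrac{\lambda t^2}{2}\|B^tr\|^2.$$

Substituting the preceding bound cancels the mixed terms and gives (6). $\square$

**Proposition 3.4** *The score $J$ attains a maximum over the affine minorants of $f$, and the slope of any maximizer is a fixed point of $H$.*

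Proof: Identify an affine function $\ell$ of slope $v$ with the point $(\ell(Bx),v)\in\mathbb R^{m+1}$. The minorants then form a closed convex set, which contains $h_0$ by (5). Let $K$ be the maximum of $f$ on the closed unit ball centered at $Bx$. The maximum of $\ell$ on this ball is $\ell(Bx)+\|v\|$, so every minorant satisfies

$$J(\ell)\le\ell(Bx)\le K-\|v\|.$$

The minorants with $J(\ell)\ge J(h_0)$ thus form a nonempty compact set, and the continuous function $J$ has a maximizer $\ell$.

Let $v$ be its slope and let $r=Hv-v$. For $0<t\le1$, the function $(1-t)\ell+th_v$ is again a minorant, so the left side of (6) is at most $0$. Hence $\|r\|^2\le\frac{\lambda t}{2}\|B^tr\|^2$. Letting $t\to0$ gives $r=0$. $\square$

Propositions 3.2 and 3.4 prove Theorem 3.1.

We record two consequences. The first concerns the wording in [9], which asserts that the equation

$$\operatorname{prox}_{\varphi\circ B}x=x-\lambda B^tv\tag{7}$$

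holds if and only if $v$ is a fixed point. We determine when this is true for each individual $v$. Let $F$ be the set of fixed points of $H$.

**Corollary 3.5** *The set of solutions $v$ of (7) is $F+\ker B^t$. It equals $F$ if and only if $B$ has rank $m$.*

Proof: By Theorem 3.1, $F$ is nonempty and its elements solve the linear equation (7). This gives the first assertion. Let $u=\operatorname{prox}_{\varphi\circ B}x$. For $v\in F$ we have $p_v=Bu$, so (5) yields

$$f(Bu)+\|v\|\le\max\{f(w):\|w-Bu\|\le1\}.$$

Thus $F$ is bounded and nonempty, and $F+\ker B^t=F$ exactly when $\ker B^t=\{0\}$. $\square$

The second consequence is the chain rule from which the original proof starts. Here $\partial\psi(p)$ denotes the set of slopes of affine minorants of $\psi$ that agree with $\psi$ at $p$.

**Corollary 3.6** *If $u\in\mathbb R^d$, then $\partial(\varphi\circ B)(u)=B^t\partial\varphi(Bu)$.*

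Proof: The inclusion $\supseteq$ is immediate from the definition. Given $g\in\partial(\varphi\circ B)(u)$, take $x=u+g$ and $\lambda=1$. Lemma 2.1 gives $u=\operatorname{prox}_{\varphi\circ B}x$, so $g=B^tv$ for a fixed point $v$ by Theorem 3.1. Since $p_v=Bu$, (5) says that $v\in\partial\varphi(Bu)$. $\square$

### 3.3 Convergence of the Iteration

The algorithm of [9] is the iteration

$$v^{n+1}:=\kappa v^n+(1-\kappa)Hv^n,\qquad n=0,1,\dots\tag{8}$$

This is exactly the change of slope in Lemma 3.3 when $t=1-\kappa$, so that lemma also controls the algorithm.

**Theorem 3.7** *If either $\kappa\in(0,1)$ and $\lambda\|B\|^2\le2$, or $\kappa=0$ and $\lambda\|B\|^2<2$, then for every $v^0\in\mathbb R^m$ the sequence (8) converges to a fixed point of $H$, and $x-\lambda B^tv^n\to\operatorname{prox}_{\varphi\circ B}x$.*

Proof: The symmetric matrix $I-\lambda BB^t$ has its eigenvalues in $[-1,1]$, so $A$ is nonexpansive. By Lemma 2.2, so are $H$ and $v\mapsto p_v$. Hence the distance from $v^n$ to any fixed point is nonincreasing. A fixed point exists, so the sequence $v^n$ and the set $S:=\{Bx\}\cup\{p_{v^n}:n\ge0\}$ are bounded.

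Choose an affine function $\ell_0$ of slope $v^0$ whose constant term is low enough that $\ell_0\le f$ on $S$. Define $\ell_{n+1}:=\kappa\ell_n+(1-\kappa)h_{v^n}$. By (5) and induction, $\ell_n$ has slope $v^n$ and $\ell_n\le f$ on $S$. Lemma 3.3 gives

$$J(\ell_{n+1})-J(\ell_n)\ge c\,\|Hv^n-v^n\|^2,\qquad c:=(1-\kappa)\Big(1-\tfrac12(1-\kappa)\lambda\|B\|^2\Big)>0.$$

Since $J(\ell_n)\le\ell_n(Bx)\le f(Bx)$, it follows that $Hv^n-v^n\to0$.

Let $v$ be a cluster point of $v^n$. By continuity, $Hv=v$. The sequence $\|v^n-v\|$ is then nonincreasing and has a subsequence tending to $0$, so $v^n\to v$. Proposition 3.2 gives the last assertion. $\square$

The condition $\lambda\|B\|^2\le2$ is equivalent to the hypothesis $\|I-\lambda BB^t\|\le1$ of [9]. Theorem 3.7 therefore contains [9, Corollary 3.8], without its Lipschitz assumption on $\varphi$ or its restriction on $v^0$. It also covers $\kappa=0$ with $\lambda\|B\|^2<2$, a case that is not proved in [9] but follows from [6].

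Convergence can fail when $\kappa=0$ and $\lambda\|B\|^2=2$. Take $m=d=1$, $B=1$, $\varphi=|\cdot|$, $\lambda=2$ and $x=\frac14$. Then $Hv$ is the projection of $\frac14-v$ onto $[-\frac12,\frac12]$, and the iterates from $v^0=0$ alternate between $0$ and $\frac14$.

## 4 Application to Total Variation Denoising

We now recover the convergence results of [9] for the ROF model on $N\times N$ images, $N\ge2$. Define the $N\times N$ matrix $D$ by $(Dy)_1=0$ and $(Dy)_j=y_j-y_{j-1}$ for $j\ge2$, and let

$$B:=\begin{bmatrix}I_N\otimes D\\ D\otimes I_N\end{bmatrix}.$$

For $\mu>0$, problem (1) is the anisotropic model when $\varphi(z)=\mu\sum_{i=1}^{2N^2}|z_i|$. It is the isotropic model when $\varphi(z)=\mu\sum_{i=1}^{N^2}(z_i^2+z_{N^2+i}^2)^{1/2}$. Put

$$\lambda_N:=\frac{1}{4\sin^2\frac{(N-1)\pi}{2N}}>\frac14 .$$

**Proposition 4.1** *If either $\kappa\in(0,1)$ and $0<\lambda\le\lambda_N$, or $\kappa=0$ and $0<\lambda<\lambda_N$, then for both models and every $v^0$ the sequence (8) converges to a fixed point of $H$, and $x-\lambda B^tv^n$ converges to the denoised image.*

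Proof: For $k=0,\dots,N-1$, substitution shows that the vector with entries $\cos\big((j-\frac12)k\pi/N\big)$, $j=1,\dots,N$, is an eigenvector of $D^tD$ with eigenvalue $4\sin^2\frac{k\pi}{2N}$. Since $B^tB=I_N\otimes D^tD+D^tD\otimes I_N$, we obtain

$$\|B\|^2=8\sin^2\tfrac{(N-1)\pi}{2N}=2/\lambda_N.$$

Theorem 3.7 now applies. $\square$

This includes Propositions 4.4 and 4.7 of [9].

## 5 Concluding Remarks

For real-valued convex functions in finite dimensions, the fixed point theorem and the convergence of its algorithm both rest on inequality (6). At a best affine minorant, the inequality forces the residual $Hv-v$ to vanish, which replaces the chain rule or the duality theorem. Along the iteration, under the conditions of Theorem 3.7, it makes the squared residuals summable, which replaces Opial's theorem. We have not treated the extended-valued and infinite-dimensional setting of [6] or the Gauss-Seidel variants proposed in [9].

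## References

[1] S. Adly and B. K. Le. New general fixed-point approach to compute the resolvent of composite operators. arXiv:2502.01664, 2025.

[2] A. Argyriou, C. A. Micchelli, M. Pontil, L. Shen, and Y. Xu. Efficient first order methods for linear composite regularizers. arXiv:1104.1436, 2011.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2:183–202, 2009.

[4] A. Chambolle. An algorithm for total variation minimization and applications. *Journal of Mathematical Imaging and Vision*, 20:89–97, 2004.

[5] C. Clason and T. Valkonen. Introduction to nonsmooth analysis and optimization. arXiv:2001.00216, 2020.

[6] P. L. Combettes, Đinh Dũng, and B. C. Vũ. Dualization of signal recovery problems. *Set-Valued and Variational Analysis*, 18:373–404, 2010. arXiv:0907.0436.

[7] M. Fukushima and H. Mine. A generalized proximal point algorithm for certain non-convex minimization problems. *International Journal of Systems Science*, 12:989–1000, 1981.

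[8] K. C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. *Mathematical Programming*, 27:320–341, 1983.

[9] C. A. Micchelli, L. Shen, and Y. Xu. Proximity algorithms for image models: denoising. *Inverse Problems*, 27:045009, 2011.

[10] B. S. Mordukhovich and N. M. Nam. Geometric approach to convex subdifferential calculus. arXiv:1504.06004, 2015.

[11] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[12] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73:591–597, 1967.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton, NJ, 1970.

[14] L. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.
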